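\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.25in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\p}{\hat p}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Fast Kernel Density Estimation on Rough Rectifiable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kernel density estimation has mean square error $O(n^{-2m/(d+2m)})$ on $d$-rectifiable sets that are well approximated by their tangent spaces. We ask how rough a set can be if this rate holds almost everywhere on it. We consider kernels, possibly signed, that are supported and smooth on $[0,1]$ and vanish to at most finite order at $1$. When the codimension is large in terms of $m$, the critical order of rectifiability is $1+\frac12\min\{m,2,s\}$, where $s$ is the least positive real order at which a radial moment of the kernel vanishes. In particular, in high codimension each such kernel has error $O(n^{-1+\eps})$ almost everywhere on some set that meets every $C^{2,\alpha}$ manifold in a null set. The matching lower bound on regularity holds in every codimension.
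\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be independent samples from a probability measure $P$ on $\R^D$ that is carried by a set $\Omega$ of dimension $d<D$. The density $p$ of $P$ with respect to the Hausdorff measure $\cH^d$ can be estimated, without knowing $\Omega$, by
\[
\p_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\left(\frac{|X_i-x|}{h_n}\right).
\]
Kendrick \cite{Ken25} studied the case where $\Omega$ is $d$-rectifiable and the blow-ups of $P$ approach their limits at speed $O(h^m)$. Bandwidths proportional to $n^{-1/(d+2m)}$ then give
\begin{equation}\label{eq:rate}
\mathbb E\big[(\p_n(x)-p(x))^2\big]=O\big(n^{-2m/(d+2m)}\big)
\end{equation}
at almost every $x$. The same paper obtains $m=2$ on sets that are locally smooth manifolds almost everywhere, and remarks that class $C^2$ is enough. Larger exponents are known on smoother manifolds \cite{BH21}. These results suggest that $m$ reflects the smoothness of $\Omega$. In this paper, we determine how much smoothness \eqref{eq:rate} requires in high codimension. The requirement stops growing at $m=2$, and for some kernels it stops much earlier.

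Throughout, a \emph{kernel} is a real function $K$ that is $C^\infty$ on $[0,1]$, is zero on $(1,\infty)$, satisfies $\int_{\R^d}K(|u|)\,du=1$, and has $K^{(k)}(1^-)\ne0$ for some $k\ge0$. This covers the uniform, Epanechnikov and truncated Gaussian kernels, and all polynomial kernels of higher order. We say that $\p_n$ \emph{attains the exponent $m$} at $x$ if \eqref{eq:rate} holds for some $p(x)\in(0,\infty)$ with $h_n$ proportional to $n^{-1/(d+2m)}$. Constants may depend on $x$. Define
\[
M(z)=\int_{\R^d}K(|u|)\,|u|^z\,du,\qquad s_K=\min\big(\{2\}\cup\{s>0:M(s)=0\}\big),
\]
and
\[
\rho(K,m)=1+\tfrac12\min\{m,s_K\}.
\]
Nonnegative kernels have $s_K=2$. Signed polynomial kernels realize every value in $(0,2]$.

\begin{theorem}[Fast rates on rough sets]\label{thm:example}
Let $K$ be a kernel, $d\ge1$, $m>0$ and $D\ge d+2\max\{3,\lceil m\rceil\}+5$. There are a bounded $d$-rectifiable set $\Omega\subset\R^D$ and a probability measure $P=p\,\cH^d|_\Omega$, with $p$ bounded away from $0$ and $\infty$, such that:
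\begin{enumerate}[label=(\roman*)]
\item the rate \eqref{eq:rate} holds at $\cH^d$-almost every $x\in\Omega$ when $h_n$ is proportional to $n^{-1/(d+2m)}$;
\item $\cH^d(\Omega\cap\Lambda)=0$ for every $d$-dimensional $C^\rho$ submanifold $\Lambda$ with $\rho>\rho(K,m)$.
\end{enumerate}
If $\rho(K,m)<2$, then $P$ can be taken to be uniform on $\Omega$.
\end{theorem}

Thus rates arbitrarily close to $1/n$ are compatible with having no H\"older smoothness beyond $C^2$, even on a subset of positive measure. The next theorem shows that the threshold $\rho(K,m)$ cannot be lowered.

\begin{theorem}[Necessary regularity]\label{thm:lower}
Let $K$ be a kernel, $1\le d<D$, $m>0$ and $1<\rho<\rho(K,m)$. For any Borel probability measure $P$ on $\R^D$, the set of points at which $\p_n$ attains the exponent $m$ is covered, up to an $\cH^d$-null set, by countably many $d$-dimensional $C^\rho$ submanifolds.
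\end{theorem}

The example begins with a rough helix in Hilbert space. By symmetry, the bias is the same at all of its points. We fold the helix into finitely many dimensions while keeping this symmetry to high order, and then add mass nearby so that the bias becomes a single power $h^s$. The kernel does not see this power if $M(s)=0$. When $s=2$, a concave density cancels it for every kernel. Theorem \ref{thm:lower} shows in particular that nonreal zeros of $M$ cannot be exploited in this way.

Both theorems concern the estimator $\p_n$ and are not minimax statements. We do not treat the endpoint $\rho=\rho(K,m)$, and we do not determine the threshold in small codimension.

\subsection*{Outline}
After a review of earlier work, Section \ref{sec:prelim} collects the tools that we need. Theorems \ref{thm:example} and \ref{thm:lower} are proved in Sections \ref{sec:example} and \ref{sec:lower}, which can be read independently. Section \ref{sec:poly} applies both to an explicit family of kernels.

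\subsection*{Related Literature}
Kernel estimators on manifolds were analyzed in \cite{Pel05,OG09}. Berenfeld and Hoffmann \cite{BH21} reach the exponent $m$ with kernels of higher order when the density is $C^m$ and the exponential maps of the manifold are $C^{m+1}$. Like \cite{Ken25}, these works give sufficient conditions for a rate.

Necessary conditions come from geometric measure theory, where the kernel is usually uniform. Preiss \cite{Pre87} proved that a positive finite limit of $h^{-d}P(B(x,h))$ forces rectifiability. David, Kenig and Toro \cite{DKT01} and Preiss, Tolsa and Toro \cite{PTT09} showed that a H\"older rate, locally uniform over the support, makes the support a $C^{1,\beta}$ manifold outside a closed null set, for some $\beta>0$. Kirchheim and Preiss \cite{KP02} showed that the support is analytic if the masses of balls do not depend on their centers. One might expect a scale of intermediate results in which faster rates force more derivatives. Proposition \ref{prop:balls} rules out a dimension-free scale of this kind beyond $C^2$, for rates that hold almost everywhere.

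Our construction uses the screw lines of von Neumann and Schoenberg \cite{NS41} and, as in Nash's work \cite{Nas54}, spirals of rapidly increasing frequency. In the lower bound, expanding a Gaussian at large scales to place a set in a quadric is an idea of \cite{Pre87}, and the argument by contradiction follows \cite{Sim97}. The closest method is Pigati's proof of Preiss's theorem \cite{Pig26}, which also combines an anisotropic rescaling, a Young measure and a rigidity lemma for the heat semigroup. For the link between Bernstein inequalities and Lipschitz points of Green's function, see \cite{And18}.

\section{Preliminaries}\label{sec:prelim}

Balls are closed, $\omega_d$ is the volume of the unit ball in $\R^d$, and $\langle v\rangle=1+|v|$. If $\rho=k+\beta$ with $k$ an integer and $0<\beta\le1$, then $C^\rho$ means $C^{k,\beta}$. We use \cite{Sim83} for the basic theory of rectifiable sets.

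\begin{definition}[$C^\rho$-rectifiable]
A subset of $\R^D$ is $C^\rho$-rectifiable if countably many $d$-dimensional $C^\rho$ submanifolds cover it up to an $\cH^d$-null set.
\end{definition}

We will quote three results.

\begin{theorem}[\cite{Pre87}]\label{thm:preiss}
If $\mu$ is a Radon measure and $\mu(B(x,h))/(\omega_dh^d)\to p(x)\in(0,\infty)$ as $h\to0$ for $\mu$-almost every $x$, then $\mu=p\,\cH^d|_\Omega$ for a $d$-rectifiable set $\Omega$.
\end{theorem}

\begin{theorem}[\cite{KP02}]\label{thm:kp}
Let $\nu\ne0$ be a Radon measure on $\R^D$ such that, for each $h$, the mass $\nu(B(y,h))$ is the same for all $y\in\supp\nu$. Then, in some open set of full measure, $\nu$ is a constant multiple of $\cH^k$ on a $k$-dimensional analytic submanifold, for some integer $k$.
\end{theorem}

\begin{theorem}[{\cite[Corollary 1.6]{DI19}}]\label{thm:di}
Let $E$ be a Borel set with $\cH^d(E)<\infty$, and let $0<\alpha\le1$. If $E\cap B(x,r)$ lies within distance $Cr^{1+\alpha}$ of some affine $d$-plane for all $x\in E$ and all small $r$, then $E$ is $C^{1+\alpha}$-rectifiable.
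\end{theorem}

A rate that holds almost everywhere is uniform only on sets with holes. The following Bernstein inequality lets us see inside the holes.

\begin{lemma}\label{lem:bernstein}
Every compact set $A\subset\R^d$ has compact subsets $A_1$, with $|A\setminus A_1|$ arbitrarily small, that have the following property. If $g$ is bounded with Fourier support in $B(0,\tau)$, $\tau\ge1$, then for $x\in A_1$, $v\in\R^d$ and $k\ge0$,
\[
|\nabla^kg(x+v)|\le C_k\tau^ke^{C\tau|v|}\Big(\sup_A|g|+e^{-\tau}\sup_{\R^d}|g|\Big).
\]
The constants do not depend on $g$, $\tau$, $x$ or $v$.
\end{lemma}

\begin{proof}
We first find $A_1$ such that every complex polynomial $q$ of degree at most $N$ satisfies
\begin{equation}\label{eq:bw}
|q(x+\zeta)|\le e^{CN|\zeta|}\sup_A|q|\qquad(x\in A_1,\ \zeta\in\C^d).
\end{equation}
Let $d=1$ and $|A|>0$. Let $\omega$ be the equilibrium measure of $A$ and put $G(\zeta)=\int\log|\zeta-s|\,d\omega(s)-\log\operatorname{cap}A$. By the theorems of Frostman and Bernstein--Walsh \cite{Ran95}, we have $G\ge0$ on $\C$, $G=0$ almost everywhere on $A$, and $|q|\le e^{NG}\sup_A|q|$. If $x\in A$ and $G(x)=0$, then for $y>0$,
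\[
G(x+iy)=\frac12\int\log\Big(1+\frac{y^2}{(s-x)^2}\Big)d\omega(s)\le\pi y\,\sup_{r>0}\frac{\omega([x-r,x+r])}{2r}.
\]
The supremum is finite almost everywhere. Monotonicity in the imaginary part and Harnack's inequality give $G(x+\zeta)\le G(x+\operatorname{Re}\zeta+i|\zeta|)\le CG(x+i|\zeta|)$. Hence \eqref{eq:bw} holds at almost every $x\in A$ with some constant $C(x)$.

In any dimension, the points of $A$ at which \eqref{eq:bw} holds with a given $C$ for all $\zeta\in\C e_1$ form a compact set. By Fubini's theorem, these sets exhaust almost all of $A$ as $C\to\infty$. Choose one of them, repeat the argument inside it in the direction $e_2$, and continue. Composing the $d$ inequalities gives \eqref{eq:bw}.

By Bernstein's classical inequality, $g$ is entire and $|\partial^\beta g|\le\tau^{|\beta|}\sup|g|$ on $\R^d$. This settles the case $|v|>1$. It also shows that, for a large constant $C'$, the Taylor polynomial of $g$ of degree $\lceil C'\tau\rceil$ is within $e^{-\tau}\sup|g|$ of $g$ on the complex $2$-neighborhood of $A$. For $|v|\le1$, apply \eqref{eq:bw} to this polynomial and use Cauchy's estimates at radius $1/\tau$.
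\end{proof}

\section{Proof of Theorem \ref{thm:example}}\label{sec:example}

The theorem follows from a statement about masses of balls that does not involve $K$.

\begin{proposition}\label{prop:balls}
Let $0<s\le2$, let $N\ge3$ be an integer, and let $D\ge d+2N+5$. There is a probability measure $P=p\,\cH^d|_\Omega$ on a bounded $d$-rectifiable set $\Omega\subset\R^D$ that gives no mass to any $d$-dimensional $C^\rho$ submanifold with $\rho>1+s/2$, and such that for almost every $x\in\Omega$,
\begin{equation}\label{eq:balls}
P(B(x,h))=\omega_dp(x)h^d+c(x)h^{d+s}+O(h^{d+N})\qquad(h\to0).
\end{equation}
If $s<2$, then $p$ is constant. If $s=2$, then $c=0$ and $\sup p\le2\inf p$.
\end{proposition}

\textbf{Setting.} Fix a small $\eta>0$, depending only on $s$. Frequencies $\lambda_k\ge2^{k^2}$ will be chosen below. Put $a_k=\eta2^{-k}\lambda_k^{-1-s/2}$ and consider the helix
\[
\Gamma(\sigma)=(\sigma,a_1e^{i\lambda_1\sigma},a_2e^{i\lambda_2\sigma},\dots)\in\ell^2.
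\]
The distance $T(\tau)=|\Gamma(\sigma+\tau)-\Gamma(\sigma)|$ does not depend on $\sigma$. For $\tau>0$,
\[
T(\tau)=\tau\sqrt{1+b(\tau)},\qquad b(\tau)=\eta^2\sum_k4^{-k}\lambda_k^{-s}\psi(\lambda_k\tau),\qquad\psi(x)=\frac{2(1-\cos x)}{x^2}.
\]
Since $|\psi'(x)|+x|\psi''(x)|\le C\min\{x,1/x\}\le Cx^{s-1}$, we have $0\le b\le\eta^2$ and $|b'|+\tau|b''|\le C\eta^2\tau^{s-1}$. Therefore, whatever the frequencies,
\begin{equation}\label{eq:T}
|T'(\tau)-1|\le C\eta^2,\qquad|T''(\tau)|\le C\eta^2\tau^{s-1}\qquad(0<\tau\le2).
\end{equation}
The inverse function $S=T^{-1}$ satisfies the same bounds on $(0,1]$.

We begin by folding $\Gamma$ into finitely many dimensions. Each spiral needs two unused dimensions. We free them by replacing short arcs with osculating helices that have fewer frequencies.

\begin{lemma}\label{lem:fold}
For suitable frequencies there is a bounded Borel map $g:[0,1)\to\R^{2N+4}$ such that $\gamma(\sigma)=(\sigma,g(\sigma))$ satisfies, for almost every $\sigma$ and all $\sigma'$,
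\begin{equation}\label{eq:fold}
\big|\,|\gamma(\sigma)-\gamma(\sigma')|-T(|\sigma-\sigma'|)\,\big|\le C(\sigma)|\sigma-\sigma'|^{N+1}.
\end{equation}
\end{lemma}

\begin{proof}
For a curve $W(\sigma)=(b_je^{i\lambda_j\sigma})_j$ with finitely many real amplitudes $b_j$, call the numbers $\sum_jb_j^2\lambda_j^{2l}$, $1\le l\le N+1$, its \emph{moments}. They determine the real Gram matrix of $W',\dots,W^{(N+1)}$ at every point. They also determine
\[
|W(\sigma+\tau)-W(\sigma)|^2=2\sum_jb_j^2(1-\cos\lambda_j\tau)
\]
up to $O(\tau^{2N+4})$.

By Carath\'eodory's theorem for convex cones, there is such a curve $W_k$ that has at most $N+1$ nonzero amplitudes and the same moments as $(a_je^{i\lambda_j\sigma})_{j\le k}$. Regard it as a curve in $\C^{N+1}$, with $W_0=0$, and put
\[
W_k^+(\sigma)=(W_k(\sigma),a_{k+1}e^{i\lambda_{k+1}\sigma})\in\C^{N+2}=\R^{2N+4}.
\]
The curves $W_{k-1}^+$ and $W_k$ have the same moments. Hence, for $k\ge1$, there is a constant $C_k$ depending only on the first $k$ frequencies such that:
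\begin{enumerate}[label=(\alph*)]
\item for each $\sigma_0$, some isometric image of $(W_k,0)$ agrees with $W_{k-1}^+$ to order $N+1$ at $\sigma_0$, and so differs from it by at most $C_k|\sigma-\sigma_0|^{N+2}$;
\item the squared chords of $W_k$ and of $(a_je^{i\lambda_j\sigma})_{j\le k}$ differ by at most $C_k\tau^{2N+4}$ for $\tau\le1$.
\end{enumerate}

Set $\ell_0=1$. Given $\ell_k$, choose $\lambda_{k+1}$ so large that $a_{k+1}\le\ell_k^{N+3/2}$. Then choose a power of two $\ell_{k+1}\le\ell_k/2$ with $C_{k+1}\ell_{k+1}^{1/2}\le1$.

We define maps $g_k$ that are isometric images of $(W_k,0)$ on each dyadic interval of length $\ell_k$, starting with $g_0=0$. Let $g_k^+$ be obtained by applying the same isometries to $W_k^+$. On each dyadic interval of length $\ell_{k+1}$, let $g_{k+1}$ be an image of $(W_{k+1},0)$ that osculates $g_k^+$ as in (a). Then $|g_k^+-g_k|\le\ell_k^{N+3/2}$ and $|g_{k+1}-g_k^+|\le\ell_{k+1}^{N+3/2}$. So $g_k$ converges uniformly to a map $g$, and
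\begin{equation}\label{eq:tail}
|g-g_k^+|\le4\ell_{k+1}^{N+3/2}.
\end{equation}

By the Borel--Cantelli lemma, for almost every $\sigma$ there is $c(\sigma)>0$ such that
\[
\dist(\sigma,\ell_k\mathbb Z)\ge c(\sigma)\ell_k^{1+1/(2N+2)}\qquad\text{for all }k.
\]
Fix such a $\sigma$, let $\tau=|\sigma-\sigma'|>0$, and let $k$ be the last index for which $\sigma$ and $\sigma'$ share a dyadic interval of length $\ell_k$. Then $\tau\le\ell_k$ and $\ell_{k+1}^{N+3/2}\le C(\sigma)\tau^{N+1}$.

Let $T_{k+1}(\tau)\ge\tau$ be the chord of $\Gamma$ truncated after $k+1$ spirals. By (b), the corresponding chord of the graph of $g_k^+$ differs from $T_{k+1}(\tau)$ by at most $C_k\tau^{2N+3}\le\tau^{N+1}$, with no error when $k=0$. Also
\[
|T-T_{k+1}|\le2\sum_{j\ge k+2}a_j\le4\ell_{k+1}^{N+3/2}.
\]
Together with \eqref{eq:tail}, this proves \eqref{eq:fold}.
\end{proof}

Let $G\subset(0,1)$ be a Borel set of full measure on which \eqref{eq:fold} holds, and let $\nu$ be the image of Lebesgue measure under $\gamma$. On each subset of $G$ where $C(\sigma)$ is bounded, $\gamma$ is bi-Lipschitz and multiplies small distances by $T'(0)+o(1)$. Thus $\gamma(G)$ is $1$-rectifiable and $\nu=T'(0)^{-1}\cH^1|_{\gamma(G)}$. Next we check that folding has not smoothed the helix.

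\begin{lemma}\label{lem:rough}
If $\rho>1+s/2$, then $\nu(\Lambda)=0$ for every $C^\rho$ curve $\Lambda$ in any Euclidean space containing $\R^{2N+5}$.
\end{lemma}

\begin{proof}
We may assume $\rho\le1+s$. Suppose that $\gamma(A)$ lies in a short arc of $\Lambda$, where $|A|>0$ and $C(\sigma)$ is bounded on $A$. The arclength parametrization $\xi$ of this arc is $C^\rho$. Since $\xi'$ is H\"older of order $s/2$, we have $|\xi(u)-\xi(u')|=|u-u'|+O(|u-u'|^{1+s})$.

For each small $\tau$, continuity of translations in $L^1$ gives a $\sigma$ with $\sigma+j\tau\in A$ for $j=0,1,2,3$. Write $\gamma(\sigma+j\tau)=\xi(u_j)$. By \eqref{eq:T} and \eqref{eq:fold},
\[
|u_i-u_j|=T'(0)|i-j|\tau+O(\tau^{1+s}).
\]
So the $u_j$ form an arithmetic progression up to $O(\tau^{1+s})$, and the third difference of the four points $\gamma(\sigma+j\tau)$ is $O(\tau^\rho)$.

The squared norm of a third difference is a fixed linear combination of squared distances. By \eqref{eq:fold}, it agrees up to $O(\tau^{N+2})$ with the same quantity for $\Gamma$, which is $\sum_ka_k^2|e^{i\lambda_k\tau}-1|^6$. Taking $\tau=\pi/\lambda_k$ gives
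\[
\eta^24^{-k}\lambda_k^{-2-s}\le C\big(\lambda_k^{-2\rho}+\lambda_k^{-N-2}\big).
\]
This is false for large $k$, because $2\rho>2+s$, $N>s$ and $\lambda_k\ge2^{k^2}$.
\end{proof}

We now use one more coordinate $w$ to add mass near the curve.

\begin{lemma}\label{lem:dust}
There is a finite positive measure $\mu$ on $\R^{2N+5}\times[0,1]$ with the following properties. On $\{w=0\}$ it equals $\theta\,\cH^1|_{\gamma(G)}$. On $\{w>0\}$ it is at most $C\nu\otimes w^{s-1}dw$. For $x=(\gamma(\sigma),0)$ with $\sigma\in G$,
\[
\mu(B(x,h))=2\theta(x)h+c\,h^{1+s}+O(h^{N+1}).
\]
Here $\theta=1$ if $s<2$, while $\theta=2-\sigma^2$ and $c=0$ if $s=2$.
\end{lemma}

\begin{proof}
For finite signed measures $\kappa,\kappa'$ on $[0,1]$, let $\kappa\star\kappa'$ be the image of $\kappa\otimes\kappa'$ under $(w,w')\mapsto\sqrt{w^2+w'^2}$, restricted to $[0,1]$. This product is commutative and associative, with unit $\delta_0$. We identify a function $f$ with the measure $f\,dw$ and put $\|f\|=\sup w^{1-s}|f(w)|$. By homogeneity, $w^{s-1}\star w^{s-1}=C_sw^{2s-1}$, so $\|f\star f'\|\le C_s\|f\|\|f'\|$.

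Write $I[\kappa](h)=2\int_{[0,h]}\sqrt{h^2-w^2}\,d\kappa(w)$. If $R(0)=0$ and $R''\in L^1(0,1)$, Abel's inversion formula states that $2R=I[\beta_R]$, where
\[
\beta_R=R'(0)\delta_0+\frac2\pi\int_0^{\pi/2}R''(w\sin\vartheta)\sin\vartheta\,d\vartheta.
\]
(It can be checked on monomials and extended by density.) Put $\beta=\beta_S$. By \eqref{eq:T} and a Neumann series, $\beta$ has a $\star$-inverse
\[
\beta^{-1}=T'(0)\delta_0+f,\qquad\|f\|\le C\eta^2.
\]

By \eqref{eq:fold} and the inequality $|\gamma(\sigma)-\gamma(\sigma')|\ge|\sigma-\sigma'|$, the preimage of $B(\gamma(\sigma),h)$ lies between two intervals with center $\sigma$ and radii $S(h)+O(h^{N+1})$. Therefore, for any $\kappa$,
\begin{equation}\label{eq:product}
(\nu\otimes\kappa)(B(x,h))=I[\beta\star\kappa](h)+O(h^{N+1}).
\end{equation}

If $s<2$, take $\mu=\nu\otimes\big(\beta^{-1}\star(\delta_0+w^{s-1})\big)$. The second factor is $T'(0)\delta_0+(1+O(\eta^2))w^{s-1}$, which is positive. By \eqref{eq:product}, the main term of $\mu(B(x,h))$ is $I[\delta_0+w^{s-1}](h)=2h+ch^{1+s}$.

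If $s=2$, let $\tilde\nu$ be the image of $(2-\sigma^2)\,d\sigma$ under $\gamma$, and put $\tilde\beta=\beta_{S^3/3}=(1+O(\eta^2))w$. Since
\[
\tilde\nu(B(\gamma(\sigma),h))=2(2-\sigma^2)S(h)-\tfrac23S(h)^3+O(h^{N+1}),
\]
we obtain
\[
(\tilde\nu\otimes\beta^{-1})(B(x,h))=2(2-\sigma^2)h-I[\tilde\beta\star\beta^{-1}](h)+O(h^{N+1}).
\]
Take $\mu=\tilde\nu\otimes\beta^{-1}+\nu\otimes(\tilde\beta\star\beta^{-1}\star\beta^{-1})$. By \eqref{eq:product}, the second summand cancels the unwanted term. On $\{w>0\}$, the density of $\mu$ with respect to $\nu\otimes dw$ is $(1+O(\eta^2))w$, so $\mu$ is positive.
\end{proof}

The added mass is two-dimensional. We replace it by small copies of the whole construction.

\begin{proof}[Proof of Proposition \ref{prop:balls}]
First let $d=1$. Normalize $\mu$ to have mass one, let $\mu_0$ be its restriction to $\{w=0\}$, and let $B$ be a ball containing the $1$-neighborhood of $\supp\mu$. Cut each slab $\{2^{-j}<w\le2^{1-j}\}$, $j\ge1$, into equal cubes $Q$. Since $\mu(Q)\le C_j\operatorname{side}(Q)^2$, we may take the cubes so small that
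\[
\diam Q\le2^{-j(N+1)},\qquad\mu(Q)\diam B\le\tfrac12\operatorname{side}(Q).
\]
When $\mu(Q)>0$, choose a similarity $\Phi_Q$ of ratio $\mu(Q)$ that maps $B$ into the interior of $Q$. As $\sum_Q\mu(Q)<1$, iteration yields a probability measure on $B$ satisfying
\[
P=\mu_0+\sum_Q\mu(Q)\,(\Phi_Q)_\#P.
\]
It is a countable sum of disjoint copies of $\mu_0$. In each copy, mass and length are scaled by the same factor, so the density with respect to $\cH^1$ is unchanged. By Lemma \ref{lem:rough}, $P$ gives no mass to $C^\rho$ curves with $\rho>1+s/2$.

We have $P(Q)=\mu(Q)$ for each cube. If $x\in\{w=0\}$, every cube that meets $B(x,h)$ has diameter at most $h^{N+1}$. Hence
\[
\mu(B(x,h-h^{N+1}))\le P(B(x,h))\le\mu(B(x,h+h^{N+1})),
\]
and \eqref{eq:balls} holds $\mu_0$-almost everywhere. Near any other copy of $\mu_0$, the measure $P$ agrees with a rescaled copy of itself. So \eqref{eq:balls} holds $P$-almost everywhere.

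For $d>1$, take the product with Lebesgue measure on $[0,1]^{d-1}$, which lies in $\R^{d+2N+5}$. Integrating the one-dimensional expansion at radius $\sqrt{h^2-|v|^2}$ over $\{v\in\R^{d-1}:|v|\le h\}$ gives \eqref{eq:balls}. Let $\Lambda$ be a $d$-dimensional $C^\rho$ submanifold. At almost every point of $\Lambda\cap\Omega$, its tangent space is the approximate tangent space of $\Omega$, which contains the factor $\R^{d-1}$. Near such a point, the projection of $\Lambda$ to $\R^{d-1}$ is a submersion, so its fibers are $C^\rho$ curves. Fubini's theorem gives $P(\Lambda)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Apply Proposition \ref{prop:balls} with $s=\min\{m,s_K\}$ and $N=\max\{3,\lceil m\rceil\}$. Since $K$ has bounded variation, integrating $K(r/h)$ against \eqref{eq:balls} gives
\[
\mathbb E\,\p_n(x)=p(x)+\frac{d+s}{d\,\omega_d}\,c(x)M(s)\,h_n^s+O(h_n^N).
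\]
Either $s=m$, or $M(s)=0$, or $s=2$ and $c=0$. In each case the bias is $O(h_n^m)$. By \eqref{eq:balls} the variance is $O(1/(nh_n^d))$, and \eqref{eq:rate} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Write $\rho=1+\alpha$, so that $0<2\alpha<\min\{m,s_K\}\le2$. For a radial Schwartz function $\Psi$ on $\R^D$, put
\[
u_\Psi(x,t)=t^{-d/2}\int\Psi\Big(\frac{x-y}{\sqrt t}\Big)dP(y),\qquad\cD=t\,\partial_t.
\]
In the Gaussian case we write $u(x,t)=\int G_t(x-y)\,dP(y)$, where $G_t(y)=(4\pi t)^{-d/2}e^{-|y|^2/4t}$. We first transfer the hypothesis from $K$ to these kernels.

\begin{lemma}\label{lem:transfer}
There are a Borel set $\cR$, containing $\cH^d$-almost every point at which the exponent $m$ is attained, and a real polynomial $Q$, whose roots are nonreal with real part in $(0,\alpha]$, such that the following holds for $x\in\cR$. The ratio $P(B(x,h))/(\omega_dh^d)$ has a limit $p(x)\in(0,\infty)$, and
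\begin{equation}\label{eq:transfer}
|\cD Q(\cD)u_\Psi(x,t)|\le C(x)\|\Psi\|\,t^\alpha
\end{equation}
for all $t>0$ and all radial Schwartz $\Psi$. Here $\|\cdot\|$ is a fixed Schwartz seminorm.
\end{lemma}

\begin{proof}
Suppose that the exponent is attained at a point $x$ that is not one of the countably many atoms of $P$. The variance bound gives $\int K^2(|x-y|/h_n)\,dP(y)\le Ch_n^d$. Since $K^2$ is bounded below on some interval and $h_{n+1}/h_n\to1$, summing over annuli gives $P(B(x,h))\le Ch^d$ for all $h$.

Put $f(h)=h^{-d}\int K(|x-y|/h)\,dP(y)$. The bias bound gives $f(h_n)=p(x)+O(h_n^m)$. Now $K$ is a Lipschitz function plus $K(1)\mathbf 1_{[0,1]}$. For $h_{n+1}\le h\le h_n$, the integral of the first part varies by $O(h^d/n)$ and that of the second is monotone. As $f$ is bounded, it follows that $|f(h)-p(x)|\le Ch^{2\alpha}$ for all $h>0$.

Let $\cR$ be the Borel set of points at which these bounds on $P(B(x,h))$ and $f$ hold with some $p(x)>0$. On $\cR$ we also have $P(B(x,h))\ge ch^d$ for small $h$. So $P$-null subsets of $\cR$ are $\cH^d$-null and may be discarded.

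\emph{Changing the kernel.} Let $k$ be the order of vanishing of $K$ at $1$. Integration by parts shows that $|M(z)|$ is comparable to $|z|^{-k-1}$ for large $z$ in the strip $-\frac12\le\operatorname{Re}z\le3$. Thus $M$ has finitely many zeros there. For now, let $Q$ be the monic polynomial with roots $z/2$, where $z$ runs with multiplicity over the zeros with $0\le\operatorname{Re}z\le2\alpha$. None is real, because $M(0)=1$ and $2\alpha<s_K$.

Let $M_\Psi$ be defined like $M$, with the radial profile of $\Psi$ in place of $K$. We have $\cD Q(\cD)u_\Psi=u_{\Psi^*}$ for a radial Schwartz function $\Psi^*$ with $M_{\Psi^*}(z)=\frac z2Q(\frac z2)M_\Psi(z)$. For some $\eta>0$, the quotient $M_{\Psi^*}/M$ is holomorphic and rapidly decreasing on $-\eta\le\operatorname{Re}z\le2\alpha+\eta$. By Mellin inversion it equals $\int_0^\infty w(\lambda)\lambda^z\,d\lambda/\lambda$, where
\[
|w(\lambda)|\le C\|\Psi\|\min\{\lambda^\eta,\lambda^{-2\alpha-\eta}\},\qquad\int_0^\infty w(\lambda)\frac{d\lambda}\lambda=0.
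\]
Uniqueness of Mellin transforms gives $\Psi^*(y)=\int\lambda^{-d}K(|y|/\lambda)w(\lambda)\,d\lambda/\lambda$ for $y\ne0$. Hence
\[
u_{\Psi^*}(x,t)=\int_0^\infty\big(f(\lambda\sqrt t)-p(x)\big)w(\lambda)\frac{d\lambda}\lambda,
\]
which proves \eqref{eq:transfer} for this $Q$.

\emph{Existence of the density.} Solving the differential equation \eqref{eq:transfer} for the bounded function $u(x,\cdot)$ gives $u(x,t)=A_x(\log t)+o(1)$ as $t\to0$. Here $A_x$ is a trigonometric polynomial with frequencies in a fixed finite set. By the theorems of Egorov and Lusin, it suffices to work on a compact set $F\subset\cR$ on which this convergence is uniform and $A_x$ is continuous in $x$.

Let $x$ be a $P$-density point of $F$. Choose $r_j\to0$ so that the blow-ups $r_j^{-d}P(x+r_j\,\cdot)$ converge to some $\nu\ne0$ and $A_x(\cdot+\log r_j^2)$ converges to some $A$. Each $y\in\supp\nu$ is a limit of rescaled points of $F$, so $G_t*\nu(y)=A(\log t)$ for all $t$. By uniqueness of Laplace transforms, Theorem \ref{thm:kp} applies to $\nu$. It gives $A(\log t)\sim ct^{(k'-d)/2}$ as $t\to0$, for some integer $k'$ and $c>0$. This forces the trigonometric polynomial $A$ to be constant. The coefficients of $A_x$ have the same moduli, so $A_x$ is constant too. By Karamata's Tauberian theorem, the density exists at $x$.

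Finally, at such a point $\cD^iu_\Psi(x,t)\to0$ as $t\to0$ for all $i\ge1$. If $y(t)\to0$, $\operatorname{Re}\zeta=0$ and $|(\cD-\zeta)y|\le Ct^\alpha$, then integration gives $|y|\le Ct^\alpha/\alpha$. So the purely imaginary roots may be removed from $Q$ one at a time.
\end{proof}

\textbf{Setting.} Apply Theorem \ref{thm:preiss} to $P|_\cR$, together with the differentiation theorem for measures, the theorems of Egorov and Lusin, and Lemma \ref{lem:bernstein} twice. Up to a null set, $\cR$ is then a countable union of compact sets $E$ for which there are compact sets $E\subset F_1\subset F\subset\cR$ as follows. We use suitable orthonormal coordinates $y=(y',y'')\in\R^d\times\R^{D-d}$, and a prime also denotes the projection of a set.
\begin{enumerate}[label=A.\arabic*]
\item\label{A1} The set $F$ lies in a $C^1$ graph of slope at most $1/2$. On $F$, the bounds \eqref{eq:transfer} and $P(B(y,h))\le Ch^d$ hold with uniform constants, and $p$ is bounded away from $0$.
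\item\label{A2} Uniformly for $x\in E$, the blow-ups of $P$ at $x$ converge to $p(x)\cH^d$ on the tangent space of the graph, and both $P(B(x,r)\setminus F)$ and $|B(x',r)\setminus F'|$ are $o(r^d)$.
\item\label{A3} The pairs $(F',F_1')$ and $(F_1',E')$ have the property of $(A,A_1)$ in Lemma \ref{lem:bernstein}.
\end{enumerate}
Fix such sets. For an affine map $L:\R^d\to\R^{D-d}$, define
\[
e(x,r;L)^2=\frac1{r^{d+2}}\int_{B(x,r)}|y''-Ly'|^2\,dP(y)+\frac1{r^2}\sup_{y\in F\cap B(x,r)}|y''-Ly'|^2,
\]
and let $e(x,r)=\inf_Le(x,r;L)$. By Theorem \ref{thm:di}, it suffices to prove that $e(x,r)\le Cr^\alpha$ on $E$. The next lemma provides the compactness needed for this.

\begin{lemma}\label{lem:compact}
Let $x\in E$ and $r^\alpha\le\eps\le1$. Let $L$ have slope at most $1$ and graph $\Pi$, and suppose that $e(x,Rr;L)\le\eps R$ for all $R\ge1$. Then for $i\ge1$, $k\ge0$ and $R\ge1$,
\[
|\nabla_\Pi^k\cD^iu(y,r^2)|\le C_{i,k,R}\,\eps^2r^{-k}\qquad(y\in\Pi\cap B(x,Rr)).
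\]
\end{lemma}

\begin{proof}
Translate $x$ to the origin, divide lengths by $r$ and masses by $r^d$, and keep the same notation. We write $\lesssim$ for an inequality up to a factor $C\langle v\rangle^C$.

Let $\Psi$ be radial with Fourier support in $B(0,\lambda)$, $\lambda\ge1$, and normalize a sufficiently strong fixed Schwartz seminorm of $\Psi$ to be $1$. Put $f=\cD Q(\cD)u_\Psi(\cdot,1)$ and $g(v)=f(v,Lv)$. Then $g$ is bounded with Fourier support in $B(0,2\lambda)$, and $|\nabla^jf(y)|\le C\langle y\rangle^d$ for $j\le2$.

At $(v,Lv)$, the part of $\nabla f$ tangent to $\Pi$ is at most $|\nabla g(v)|$. By radial symmetry, the normal part is bounded by the integral of $\dist(y,\Pi)$ against a rapidly decreasing weight, so it is $\lesssim\eps$ by the Cauchy--Schwarz inequality. If $v\in F'$, the point of $F$ above $v$ is at distance $\lesssim\eps$ from $(v,Lv)$, and $|f|\le Cr^{2\alpha}\le C\eps^2$ at that point. Taylor's formula gives
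\begin{equation}\label{eq:boot}
|g(v)|\lesssim\eps^2+\eps|\nabla g(v)|\qquad(v\in F').
\end{equation}

Lemma \ref{lem:bernstein} can be used with polynomial weights. To see this, let $\chi\ne0$ be a Schwartz function with Fourier support in $B(0,1/2)$, and put $\omega=\langle\cdot\rangle^{-l}*|\chi|^2$ with $l$ large. Then $\omega$ is comparable to $\langle v\rangle^{-l}$ and its derivatives are $O(\omega)$. We apply the lemma to $\omega g$. In the original units we may take $\tau=3\lambda/r$, so the term $e^{-\tau}\sup|\omega g|$ is $O(e^{-1/r})=O(\eps^2)$.

Since $|\nabla g|\lesssim1$, \eqref{eq:boot} gives $|g|\lesssim\eps$ on $F'$. By \ref{A3}, $|\nabla g|\lesssim\lambda\eps$ on $F_1'$. So \eqref{eq:boot} improves to $|g|\lesssim\lambda\eps^2$ on $F_1'$. Using \ref{A3} again, we get
\[
|\nabla^kg(v)|\le C_{k,R}\,\lambda^{k+1}e^{C\lambda R}\eps^2\qquad(|v|\le R).
\]
For $i\ge0$, a radial partition of unity in frequency splits the kernel of $\cD^iu$ into pieces with $\lambda=2^j$ and seminorms $O(e^{-c4^j})$. We sum over $j$ and put $q(\zeta)=\zeta Q(\zeta)$. This shows that $q(\cD)u$ and all its derivatives $\nabla_\Pi^k\cD^i$ are $O(\eps^2)$ on $\Pi\cap B(0,R)$ at $t=1$.

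On $\Pi$, direct differentiation gives
\begin{equation}\label{eq:heat}
\cD u-t\Delta_\Pi u=\frac1{4t}\int\dist(y,\Pi)^2\,G_t(\cdot-y)\,dP(y).
\end{equation}
The right side and its derivatives are $O(\eps^2)$. Since $q(\cD-1)(t\Delta_\Pi u)=t\Delta_\Pi q(\cD)u$, the same is true of $q(\cD-1)\cD u$. The polynomials $Q(\zeta)$ and $q(\zeta-1)$ are coprime because $\alpha<1$. B\'ezout's identity therefore gives the required bounds for $\cD u$.
\end{proof}

Next we classify the possible limits. Write $f_t=e^{t\Delta}f$ for the heat semigroup on $\R^d$, and let $\cE$ be the space of real solutions of $\cD Q(\cD)\Theta=0$ on $(0,\infty)$. The leading term at infinity of a nonconstant element of $\cE$ is $t^\beta(\log t)^j$, with $\beta>0$, times a nonzero trigonometric polynomial in $\log t$. This trigonometric polynomial has mean zero because $Q$ has no real root. Consequently,
\begin{equation}\label{eq:osc}
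\text{an element of $\cE$ that is bounded below as $t\to\infty$ is constant.}
\end{equation}
This is the step that a real zero of $M$ would break.

\begin{lemma}\label{lem:rigid}
Let $Z\subset\R^d\times\R^{D-d}$ be closed, with $|z|\le C\langle v\rangle^{1+\alpha}$ for $(v,z)\in Z$. Let $d\nu_v(z)\,dv$ be a measure on $Z$, where the $\nu_v$ are probability measures, and put $\phi(v)=\int z\,d\nu_v$ and $J(v)=\int|z|^2d\nu_v$. Suppose that $U$ is smooth on $\R^d\times(0,\infty)$ and that:
\begin{enumerate}[label=(\roman*)]
\item for $k\ge2$, $\nabla^kU=O(t^{\alpha-k/2})$ as $t\to\infty$, locally uniformly in $v$;
\item $(\partial_t-\Delta)U\ge J_t/(4t^2)$;
\item for $(v,z)\in Z$, the function $\Theta_{v,z}(t)=U(v,t)+(2z\cdot\phi_t(v)-|z|^2)/(4t)$ belongs to $\cE$.
\end{enumerate}
Then $Z$ is the graph of an affine map, and equality holds in (ii).
\end{lemma}

\begin{proof}
The set $Z$ projects onto $\R^d$, and $\nabla^k\phi_t=O(t^{(1+\alpha-k)/2})$ locally uniformly as $t\to\infty$. By a \emph{shear} we mean subtracting an affine function of $v$ from both $z$ and $\phi$. Let $\mathcal P$ be the space of polynomials in $v$ of degree at most $4$.

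\emph{Step 1: linear growth.} We have $\Theta_{v,z}(t)-U(v,t)\to0$ and $\nabla^2U\to0$ as $t\to\infty$. By \eqref{eq:osc}, an element of $\cE$ that tends to $0$ vanishes. So $\Theta_{v,z}=\Theta_v$ does not depend on $z$ and is affine in $v$. On $Z$ we have $|z|^2-2z\cdot\phi_t=4t(U-\Theta)$, and the fifth derivatives of the right side are $O(t^{\alpha-3/2})$. Hence there are $q_t\in\mathcal P$ such that
\begin{equation}\label{eq:poly}
|z|^2-2z\cdot\phi_t(v)=q_t(v)+o(t^{-1/2})\qquad\text{pointwise on }Z.
\end{equation}
The left side is $|z-\phi_t|^2-|\phi_t|^2$, and $|\phi_t|^2$ obeys the same bound on fifth derivatives. So shears preserve \eqref{eq:poly}, with different $q_t$.

Now $\phi_t$ is an affine map plus $o(1)$, and finite-dimensional spaces of functions are closed under pointwise limits. It follows that, for some affine map $A$, the function $|z-Av|^2$ agrees on $Z$ with a polynomial in $v$. This polynomial is nonnegative and $O(|v|^{2+2\alpha})$, so its degree is at most $2$. In particular, $|z|\le C\langle v\rangle$ on $Z$.

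\emph{Step 2: a reverse Poincar\'e inequality.} By (ii), $V=U+J_t/(4t)$ is a supersolution of the heat equation. For $(v,z)\in Z$,
\begin{equation}\label{eq:V}
V(v,t)=\Theta_v(t)+\frac{|z-\phi_t(v)|^2+J_t(v)-|\phi_t(v)|^2}{4t}.
\end{equation}
The fraction is nonnegative, and by Step 1 it is bounded as $t\to\infty$. Since $V$ grows polynomially in $v$, the maximum principle gives $V(\cdot,t)\ge e^{(t-\tau)\Delta}V(\cdot,\tau)$ for $\tau<t$. Taking $\tau=1$ shows that $\Theta_v$ is bounded below at infinity. By \eqref{eq:osc}, it does not depend on $t$. We may then cancel it from the same inequality and obtain
\[
\frac t\tau\,e^{(t-\tau)\Delta}\big(J_\tau-|\phi_\tau|^2\big)(v)\le|z-\phi_t(v)|^2+J_t(v)-|\phi_t(v)|^2.
\]

Fix $(0,z_0)\in Z$. Let $\phi(\sqrt{2t}\,\xi)=\sum_k\Phi_k^t(\xi)$ be the decomposition by Hermite degree in $L^2$ of the standard Gaussian measure, so that $\|\Phi_k^t\|^2=(2t)^k|\nabla^k\phi_t(0)|^2/k!$. By Mehler's formula, the left side above at $v=0$ is
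\[
\frac t\tau\Big[(J-|\phi|^2)_t(0)+\sum_k\big(1-(1-\tau/t)^k\big)\|\Phi_k^t\|^2\Big].
\]
Let $\tau\to0$. We find that $J=|\phi|^2$, and hence $(v,\phi(v))\in Z$, for almost every $v$. We also find that
\begin{equation}\label{eq:poincare}
\sum_{k\ge2}(k-1)\|\Phi_k^t\|^2\le|z_0-\phi_t(0)|^2.
\end{equation}
Shears preserve this inequality too.

\emph{Step 3: bounded averages.} Shear so that $|z|^2$ is a polynomial in $v$ on $Z$. Let $X$ be the space of vectors $c$ for which $c\cdot z$ is a polynomial in $v$ on $Z$. By linear growth, the projection of $z$ on $X$ is affine. After shearing it away, $z$ takes values in $X^\perp$ and $|z|^2$ is still a polynomial. The linear map $(c,q)\mapsto(c\cdot z-q)|_Z$ is injective on the finite-dimensional space $X^\perp\times\mathcal P$, so finitely many of its point values control $|c|$.

By linear growth, $\nabla\phi_t$ stays locally bounded as $t\to\infty$. Thus \eqref{eq:poly} shows that $z\cdot\phi_t(0)$ is an element of $\mathcal P$ plus $O(1)$, and so $\phi_t(0)=O(1)$. By \eqref{eq:poincare}, $\sum_{k\ge2}\|\Phi_k^t\|^2=O(1)$. In particular,
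\[
\partial_t\nabla\phi_t(0)=\nabla\Delta\phi_t(0)=O(t^{-3/2}).
\]
After another shear, $\nabla\phi_t(0)=O(t^{-1/2})$. All Hermite components are now controlled, so $J_t(0)=O(1)$. Hence $|\phi|^2$ has bounded averages on large balls about the origin.

\emph{Step 4: conclusion.} We now have $\nabla^k\phi_t=O(t^{-k/2})$ locally uniformly. If $c$ is a limit point of $\phi_t(0)$, then \eqref{eq:poly} shows that $|z-c|^2$ is a polynomial on $Z$. It is nonnegative with bounded averages, so it is constant. Subtract $c$, then define $X$ anew and remove the component of $z$ in $X$, which is now constant. Then $|z|=\kappa$ on $Z$ for some $\kappa\ge0$, and \eqref{eq:poly} becomes
\[
z\cdot\big(\phi_t(0)+\nabla\phi_t(0)v\big)=\tilde q_t(v)+o(t^{-1/2}),\qquad\tilde q_t\in\mathcal P.
\]
As in Step 3, this gives $\phi_t(0)=O(t^{-1/2})$.

Along a sequence $t\to\infty$, let $\sqrt t\,(\phi_t(0),\nabla\phi_t(0))\to(b,B)$. Then $z\cdot(b+Bv)$ is a polynomial of linear growth on $Z$, so it is affine. Applying the heat semigroup at the origin shows that
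\[
b\cdot\phi_t(0)+2t\,\langle B,\nabla\phi_t(0)\rangle
\]
does not depend on $t$. Dividing by $\sqrt t$ gives $B=0$.

Along this sequence, $\Phi_0^t$ and $\Phi_1^t$ tend to $0$. So both $\sum_{k\ge2}\|\Phi_k^t\|^2$ and the right side of \eqref{eq:poincare} tend to $\kappa^2$, which forces $\sum_{k\ge3}\|\Phi_k^t\|^2\to0$. A subsequence of $\phi(\sqrt{2t}\,\cdot)$ therefore converges in Gaussian $L^2$ to a polynomial map with mean zero and constant norm $\kappa$. Bounded polynomials are constant, so $\kappa=0$.

Undoing the shears, $Z$ is the graph of an affine map $A$. By \eqref{eq:V}, $V=\Theta_v+\frac12|\nabla A|^2$ solves the heat equation, which is equality in (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \ref{A2}, $e(x,r)\to0$ uniformly on $E$. Choose $r_0$ so small that $F'$ fills at least half of $B(x',r/2)$ for $x\in E$ and $r\le r_0$. Any two affine maps then satisfy
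\begin{equation}\label{eq:compare}
\sup_{B(x',r)}|L-\tilde L|\le Cr\big(e(x,r;L)+e(x,r;\tilde L)\big).
\end{equation}
In particular, minimizers exist. Comparing them with the tangent plane and decreasing $r_0$, we may assume that they have slope at most $1$.

Suppose that $r^{-\alpha}e(x,r)$ is unbounded on $E\times(0,r_0]$. By nearly maximizing it over $E\times[1/j,r_0]$, we find $x_j\in E$ and $r_j\to0$ such that $\eps_j=e(x_j,r_j)$ satisfies
\[
\eps_j\to0,\qquad r_j^\alpha=o(\eps_j),\qquad e(x_j,r)\le2\eps_j(r/r_j)^\alpha\quad(r_j\le r\le r_0).
\]
Let $L_j$ be a minimizer at scale $r_j$. Summing \eqref{eq:compare} over dyadic scales gives
\begin{equation}\label{eq:growth}
e(x_j,Rr_j;L_j)\le C\eps_jR^\alpha\qquad(R\ge1).
\end{equation}
For $Rr_j>r_0$, this holds simply because the left side is bounded.

Apply a similarity of ratio $1/r_j$ that sends the graph of $L_j$ to $\R^d\times\{0\}$ and $(x_j',L_jx_j')$ to the origin. Let $\mu_j$ be the image of $P/(p(x_j)r_j^d)$, put $u_j=G_t*\mu_j$, and write points as $(v,\eps_jz)$. By \ref{A2} and \eqref{eq:growth}, $\mu_j$ converges to Lebesgue measure $dv$ on $\R^d\times\{0\}$, and its mass outside the image of $F$ tends to zero locally. Moreover,
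\[
\int_{B(0,R)}|z|^2d\mu_j\le CR^{d+2+2\alpha}\quad(R\ge1),\qquad|z|\le C\langle v\rangle^{1+\alpha}\ \text{ on the image of }F.
\]

Pass to a subsequence such that, in the coordinates $(v,z)$, the images of $F$ converge to a closed set $Z$ and the restrictions of $\mu_j$ to them converge to a measure $d\nu_v(z)\,dv$ on $Z$. Define $\phi$ and $J$ as in Lemma \ref{lem:rigid}. By the Cauchy--Schwarz inequality, $z\,\mu_j\to\phi\,dv$. We may also assume that $|z|^2\mu_j$ converges to a measure $\sigma\ge J\,dv$ on $\R^D$. Put
\[
H(v,t)=\frac1{4t^2}\int G_t((v,0)-y)\,d\sigma(y).
\]
Then $H\ge J_t/(4t^2)$, and $H=O(t^{\alpha-1})$ as $t\to\infty$.

Apply Lemma \ref{lem:compact} at scale $r_j\sqrt t$, with $\eps=C\eps_jt^{\alpha/2}$ for $t\ge1$ and $\eps=C\eps_jt^{-(d+2)/4}$ for $t<1$. Along a further subsequence, $\eps_j^{-2}\cD u_j((v,0),t)$ converges smoothly on compact sets to a function $Y$ with
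\[
|\nabla^kY(v,t)|\le C_kt^{\alpha-k/2}\qquad(t\ge1,\ |v|\le\sqrt t).
\]
By \eqref{eq:heat}, $\eps_j^{-2}\Delta_vu_j\to Y/t-H$, and so $\Delta Y=\cD(Y/t-H)$. Let $\bar Y(\cdot,t)$ be the first-order Taylor polynomial of $Y(\cdot,t)$ at the origin, and set
\[
U(v,t)=\int_1^t\bar Y(v,\tau)\frac{d\tau}\tau-\int_t^\infty(Y-\bar Y)(v,\tau)\frac{d\tau}\tau.
\]
The last integral converges because $\alpha<1$. We have $\cD U=Y$ and $\Delta U=Y/t-H$, so $(\partial_t-\Delta)U=H$. Thus $U$ satisfies (i) and (ii) of Lemma \ref{lem:rigid}.

To check (iii), let $(v_j,z_j)\to(v,z)\in Z$ be coordinates of points of $F$. If $y$ has coordinates $(\tilde v,\tilde z)$, then
\[
G_t((v_j,\eps_jz_j)-y)=G_t((v_j,0)-y)\exp\Big(\eps_j^2\,\frac{2z_j\cdot\tilde z-|z_j|^2}{4t}\Big).
\]
Expanding the exponential and using the second moment bound gives, locally uniformly in $t$,
\[
\eps_j^{-2}\big[u_j((v_j,\eps_jz_j),t)-u_j((v_j,0),t)\big]\to\frac{2z\cdot\phi_t(v)-|z|^2}{4t}.
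\]
By \eqref{eq:transfer}, $\cD Q(\cD)u_j((v_j,\eps_jz_j),t)=O(r_j^{2\alpha}t^\alpha)=o(\eps_j^2)$. Passing to the limit in the sense of distributions in $t$ proves (iii).

By Lemma \ref{lem:rigid}, $Z$ is the graph of an affine map $A$, and $\sigma=|Av|^2dv$. Therefore $\int_{B(0,2)}|z-Av|^2d\mu_j\to0$, and $|z-Av|\to0$ uniformly on the image of $F$ in $B(0,2)$. In the original coordinates, the plane $\{z=Av\}$ is the graph of an affine map $L_j^*$ of bounded slope. Hence $e(x_j,r_j;L_j^*)=o(\eps_j)$, which contradicts the definition of $\eps_j$. So $e(x,r)\le Cr^\alpha$ on $E$, and Theorem \ref{thm:di} completes the proof.
\end{proof}

\section{Example: A Family of Polynomial Kernels}\label{sec:poly}

For $0<s\le2$, let
\[
K_s(r)=c_{d,s}\,(1-r^2)^3\Big(1-\frac{d+s+8}{d+s}\,r^2\Big)\qquad(0\le r\le1),
\]
extended by zero. This function is twice continuously differentiable, as required in \cite[Theorem 1.2]{Ken25}. A beta integral shows that its moment function is a constant multiple of
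\[
\mathrm B\Big(\frac{d+z}2,4\Big)\,\frac{s-z}{d+z+8}.
\]
So $c_{d,s}$ can be chosen to make $M(0)=1$, and then $s_{K_s}=s$. The kernel $K_2$ is an ordinary kernel of fourth order.

Given $0<\alpha\le1$, choose $s<2\alpha$. Theorem \ref{thm:example} with $m=2$ yields a $d$-rectifiable set $\Omega\subset\R^{d+11}$ that meets every $d$-dimensional $C^{1,\alpha}$ submanifold in a null set. For the uniform distribution on $\Omega$, the estimator with kernel $K_s$ has mean square error $O(n^{-4/(d+4)})$ almost everywhere, the same rate as on a smooth manifold.

On the same set, Theorem \ref{thm:lower} shows that every kernel with $s_K=2$ fails, at almost every point, to attain any given exponent larger than $s$. This applies to $K_2$ and to all nonnegative kernels in our class.

\end{document}
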